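\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Depth Separation with Nonlinear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

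\begin{document}
\maketitle

\begin{abstract}
Consider a function $F(\x,\x')=f(\inner{\x,\x'})$ on $\Sd\times\Sd$. Daniely showed that if $f$ is far from low degree polynomials, then $F$ is hard for depth two networks with bounded weights. Each neuron of such a network sees one linear feature of each input. We ask how much is gained from features that are nonlinear and numerous. We let each neuron be an arbitrary function of $\x'$ and of its own $s$ polynomials of degree $k$ in $\x$, with no bound on any weight. The function $\sin(\pi d^3\inner{\x,\x'})$, which is easy for depth three, still needs $2^{\Omega(d\log d)}$ neurons when $s\le 0.99d$ and $k\le d^{1.99}$. We also find the exact tradeoff between the number of neurons, the number of features and their degree: in fixed dimension, $\Theta\big((1+L/k)^{d-1-s}\big)$ neurons are necessary and sufficient for $\sin(L\inner{\x,\x'})$. The lower bounds rest on the fact that the low order spherical harmonic parts of \emph{all} functions of given polynomials lie in one space of small dimension.
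\end{abstract}

\section{Introduction and main result}

Depth three networks can be exponentially more economical than depth two networks \cite{martens,eldan,daniely,srv,bgo}. A particularly simple example is due to Daniely \cite{daniely}. The inner product function $f(\inner{\x,\x'})$ is easy for depth three when $f$ has a polynomial Lipschitz constant, and hard for depth two when $f$ is far from low degree polynomials. His lower bound uses two properties of a neuron: its norm is bounded, and it is \emph{separable}, that is, a function of one linear form in $\x$ and one linear form in $\x'$. We ask whether the linearity matters. If each input is first processed separately by a nonlinear encoder, can one further hidden layer compute a function of the inner product? This is the situation in two-tower models that replace the dot product by a learned similarity, a replacement that has been observed to be costly \cite{rendle}.

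Two recent papers treat unbounded weights on compact domains. Safran \cite{safran} handles ReLU networks under a distribution of exponential radius. Zhu and Ren \cite{zhu} prove an $e^{\Omega(d)}$ lower bound for sums of arbitrary ridge functions on a cube, and point to earlier notes on the ball and on Gaussian space. They map each ridge function to a matrix of rank one; rank one Hermite tensors play a similar role in \cite{bruna}. For neurons with several linear features, there are sharp worst case rates over Sobolev balls \cite{maiorov,geuchen} and lower bounds for low rank attention heads \cite{amsel}. For nonlinear features, the classical theory gives two opposite answers. Sums of a few functions of fixed continuous features represent all continuous functions \cite{kolmogorov}, while fixed $C^1$ features never do \cite{vitushkin}.

We answer the question for polynomial features of every degree. The separation of \cite{daniely} survives, with the same distribution, the same criterion on $f$ and no bound on the weights, until the degree is comparable to the frequency of $f$. At that point a single neuron suffices, and in between we determine the order of the number of neurons. As far as we know, these are the first such bounds for nonlinear features. The lower bound counts differential operators that annihilate a neuron. Counting of this kind is familiar from $D$-finite series \cite{lipshitz} and from shifted partial derivatives \cite{kayal}, and the resulting dimension bound is in the spirit of the finiteness theorems for period integrals \cite{brieskorn}. The upper bound turns the digit interleaving form of Kolmogorov's construction (see \cite{schmidt}) into a polynomial, without a logarithmic loss in the degree. The two bounds match up to constants in fixed dimension. When $d$ grows, the bases of the two exponentials differ by a factor of $\poly(d)$.

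Fix integers $d\ge 3$, $1\le s\le d-2$ and $k\ge 1$. An \emph{$(s,k)$-neuron} is a square integrable function on $\Sd\times\Sd$ of the form
\[
\psi(p(\x),\x')\qquad\text{or}\qquad \psi(\x,p(\x'))~,
\]
where $p:\reals^d\to\reals^s$ is a polynomial map of degree at most $k$ and $\psi$ is any Borel function. An \emph{$(s,k)$-network of width $r$} is a sum of $r$ such neurons, each with its own $p$ and $\psi$. Ordinary depth two networks are $(1,1)$-networks. More generally,
\[
\sum_{j=1}^r a_j\,\sigma\big(\inner{\bw_j,\Phi(\x)}+\inner{\bw'_j,\Phi'(\x')}+b_j\big)
\]
is a $(1,k)$-network whenever $\sigma$ and $\Phi'$ are continuous and $\Phi$ is a polynomial map of degree $k$, with any number of outputs. Denote by
\[
c=d-1-s
\]
the number of dimensions of the sphere that a neuron must discard. Let $\mu_d$ be the law of $x_1$ for a uniform $\x\in\Sd$. As in \cite{daniely}, let $A_{n,d}(f)$ be the distance in $L^2(\mu_d)$ from $f$ to the polynomials of degree less than $n$. Errors are measured in $L^2$ of the uniform distribution on $\Sd\times\Sd$.

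\begin{theorem}[main]\label{thm:main}
Let $f\in L^2(\mu_d)$ and $F(\x,\x')=f(\inner{\x,\x'})$. For every $(s,k)$-network $N$ of width $r$ and every $n\ge 1$,
\[
\|N-F\|^2\;\ge\; A_{n,d}(f)^2\left(1-2rn\left(\frac{6kd^2}{cn}\right)^{c}\right).
\]
\end{theorem}

In the other direction, features of degree $k$ effectively divide the Lipschitz constant by $k$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $0<\epsilon<1$ and $\Lambda=Cd^9/\epsilon^7$. If $f:[-1,1]\to[-1,1]$ is $L$-Lipschitz, $L>0$, then $f(\inner{\x,\x'})$ is within $\epsilon$ of an $(s,k)$-network of width at most $2\lceil \Lambda L/k\rceil^{c}$. If $k\ge\Lambda L$, width one suffices.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix $d$, $s$ and $0<\epsilon<1/\sqrt2$. For all $L\ge L_0(d,\epsilon)$ and all $k\ge1$, the least width of an $(s,k)$-network within $\epsilon$ of $\sin(L\inner{\x,\x'})$ is
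\[
\Theta\left(\left(1+\frac Lk\right)^{d-1-s}\right),
\]
with constants that depend only on $d$ and $\epsilon$.
\end{theorem}

\begin{example}\label{exam:sine}
Let $F(\x,\x')=\sin(\pi d^3\inner{\x,\x'})$ with $d$ large. By \cite{daniely}, $F$ is approximated to any constant accuracy by a depth three ReLU network of polynomial width and weights. The zero function has error $0.707\ldots$, and Lemma \ref{lem:sine} gives $A_{d^3,d}(f)^2\ge 0.495$. By Theorem \ref{thm:main}, an $(s,k)$-network with error below $0.7$ has width at least
\[
\frac{1}{200d^3}\left(\frac{cd}{6k}\right)^c .
\]
For $s\le 0.99d$ and $k\le d^{1.99}$ this is $2^{\Omega(d\log d)}$. In particular, the bound holds when $\x$ is encoded by up to $1.99\log_2 d$ layers of squaring units of unlimited width. For $k\le d^{0.99}$, Theorems \ref{thm:main} and \ref{thm:upper} show that polynomial width is possible if and only if $s=d-O(1)$. On the other hand, one neuron with one feature of degree $O(d^{12})$ attains any constant accuracy.
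\end{example}

\section{Proofs}

Integrals over the sphere are taken w.r.t.\ the uniform probability measure, and unmarked norms of functions are $L^2$ norms. We write $|\x|$ for the Euclidean norm. The density of $\mu_d$ is proportional to $(1-t^2)^{(d-3)/2}$; it is unimodal and at most $\sqrt d$. To $G\in L^2(\Sd\times\Sd)$ we associate the operator $T_G\phi(\x)=\int G(\x,\x')\phi(\x')\,d\x'$, whose Hilbert--Schmidt norm is $\|G\|$. If $T$ is a Hilbert--Schmidt operator and $R$ has finite rank, then
\begin{equation}\label{eq:rank}
\|T-R\|_{\HS}^2\ge\|T\|_{\HS}^2-\rank(R)\,\|T\|_{\op}^2~.
\end{equation}
To see this, use an orthonormal basis with all but $\rank(R)$ of its vectors in $\ker R$.

\subsection{Polynomials on the Sphere}

Let $\cv_n$ be the space of restrictions to $\Sd$ of polynomials of degree at most $n$, and let $\Pi_n$ be the orthogonal projection on it. Then $E_n=\Pi_n-\Pi_{n-1}$, with $\Pi_{-1}=0$, is the projection on the spherical harmonics of degree $n$. Put $D_n=\dim\cv_n$ and $N_{d,n}=\rank E_n$. Let $P_n$ be the orthogonal polynomial of degree $n$ for $\mu_d$, normalized by $P_n(1)=1$.

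\begin{proposition}[e.g.\ \cite{atkinson}, chapter 2]\label{prop:harmonic}\
\begin{enumerate}
\item $N_{d,n}=\binom{n+d-2}{d-2}+\binom{n+d-3}{d-2}$ and $D_n=\binom{n+d-1}{d-1}+\binom{n+d-2}{d-1}$.
\item The functions $\sqrt{N_{d,n}}P_n$ form an orthonormal basis of $L^2(\mu_d)$, and $N_{d,n}P_n(\inner{\x,\x'})$ is the integral kernel of $E_n$.
\item The operator $\cd f=(1-t^2)f''-(d-1)tf'$ satisfies $\cd P_n=-n(n+d-2)P_n$, and $\inner{\cd f,g}=-\int(1-t^2)f'g'\,d\mu_d$ for smooth $f,g$.
\end{enumerate}
\end{proposition}

Thus, if $f=\sum_i\alpha_i\sqrt{N_{d,i}}P_i$ and $F(\x,\x')=f(\inner{\x,\x'})$, then
\begin{equation}\label{eq:spectral}
T_F=\sum_{i\ge0}\frac{\alpha_i}{\sqrt{N_{d,i}}}E_i\qquad\text{and}\qquad A_{n,d}(f)^2=\sum_{i\ge n}\alpha_i^2~.
\end{equation}
Also, for $n\ge1$ and $b\ge0$,
\begin{equation}\label{eq:dims}
D_n\le 2nN_{d,n}\qquad\text{and}\qquad D_{n+b}\le\left(1+\frac bn\right)^{d-1}D_n~.
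\end{equation}
The first inequality holds because $N_{d,i}$ is nondecreasing in $i$. The second holds because each binomial coefficient in $D_n$ is a constant times a product of $d-1$ factors $n+i$ with $i\ge0$.

For a smooth $u:\Sd\to\reals$, let $u^{[\lambda]}(\x)=|\x|^\lambda u(\x/|\x|)$ be its homogeneous extension of degree $\lambda$. Let $\nabla_iu=\partial_iu-x_i\sum_jx_j\partial_ju$ be the $i$-th coordinate of the tangential gradient, which can be computed from any smooth extension of $u$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_i\big(u^{[\lambda]}\big)=(\lambda x_iu+\nabla_iu)^{[\lambda-1]}~.
\end{equation}
Note that $\nabla_i$ maps $\cv_m$ into $\cv_{m+1}$. We will need the following form of integration by parts.

\begin{lemma}\label{lem:parts}
Let $u:\Sd\to\reals$ be smooth, and let $\alpha,\beta$ be multi-indices with $|\alpha|=|\beta|=a$. Then
\[
\int_{\Sd}\x^\alpha\,\partial^\beta\big(u^{[-d]}\big)=(-1)^a\,\alpha!\,\delta_{\alpha\beta}\int_{\Sd}u~.
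\]
\end{lemma}
\begin{proof}
If $v$ is smooth on $\reals^d\setminus\{0\}$ and homogeneous of degree $1-d$, then $\int_{\Sd}\partial_iv=0$. Indeed, the integral of $\partial_iv$ over the shell $1\le|\x|\le2$ is a positive multiple of $\int_{\Sd}\partial_iv$, and the two boundary terms in the divergence theorem cancel by homogeneity.

If $|\beta'|+|\beta''|=a-1$, then $\partial^{\beta'}\x^\alpha\cdot\partial^{\beta''}(u^{[-d]})$ is homogeneous of degree $1-d$. We can therefore move the derivatives from $u^{[-d]}$ to $\x^\alpha$ one at a time, changing the sign at each step. Finally, $\partial^\beta\x^\alpha=\alpha!\,\delta_{\alpha\beta}$.
\end{proof}

\subsection{Main Result}

For a polynomial map $p:\reals^d\to\reals^s$, let $\cf_p\subset L^2(\Sd)$ be the space of all square integrable functions of the form $g\circ p$. This space is in general infinite dimensional, and it need not be preserved by $\Pi_n$. Nevertheless, its image under $\Pi_n$ is small. Theorem \ref{thm:main} will follow by a comparison of ranks.

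\begin{theorem}\label{thm:dim}
Let $p:\reals^d\to\reals^s$ be a polynomial map of degree at most $k$. For all integers $n\ge1$ and $a\ge0$,
\begin{equation}\label{eq:dim1}
\dim\Pi_n\cf_p\le\frac{\binom{a+s}{s}}{\binom{a+d-1}{d-1}}\,D_{n+(k+1)a}~.
\end{equation}
Consequently,
\begin{equation}\label{eq:dim2}
\dim\Pi_n\cf_p\le\left(\frac{6kd^2}{cn}\right)^cD_n~.
\end{equation}
\end{theorem}
\begin{proof}
Let $W=\cv_n\cap\cf_p^\perp$. Its codimension in $\cv_n$ is $\dim\Pi_n\cf_p$. The law of $p(\x)$ has compact support, so polynomials are dense in its $L^2$ space. Hence $q\in\cv_n$ belongs to $W$ as soon as it is orthogonal to $g\circ p$ for every polynomial $g$.

There are $Q=\binom{a+d-1}{d-1}$ multi-indices $\beta\in\mathbb{N}^d$ with $|\beta|=a$. For a tuple $\bq=(q_\beta)_{|\beta|=a}\in\cv_n^Q$ and a polynomial $g$ on $\reals^s$, define a function on the sphere by
\[
\mathcal{L}_{\bq}g=\sum_{|\beta|=a}\partial^\beta\Big(\big(q_\beta\cdot(g\circ p)\big)^{[-d]}\Big)\Big|_{\Sd}~.
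\]
We compute it using \eqref{eq:chain}. For $h\in\cv_m$ and $\gamma\in\mathbb{N}^s$,
\[
(\lambda x_i+\nabla_i)\big(h\cdot(\partial^\gamma g)\circ p\big)=(\lambda x_ih+\nabla_ih)\cdot(\partial^\gamma g)\circ p+\sum_{l=1}^s(h\,\nabla_ip_l)\cdot(\partial_l\partial^\gamma g)\circ p~.
\]
The coefficients on the right lie in $\cv_{m+k+1}$, are linear in $h$, and do not depend on $g$. After $a$ such steps we get
\[
\mathcal{L}_{\bq}g=\sum_{\gamma\in\mathbb{N}^s,\ |\gamma|\le a}h_\gamma(\bq)\cdot(\partial^\gamma g)\circ p~,
\]
for linear maps $h_\gamma:\cv_n^Q\to\cv_{n+(k+1)a}$ that do not depend on $g$. Let $Z$ be their common kernel. There are $\binom{a+s}{s}$ of these maps, so $Z$ has codimension at most $\binom{a+s}{s}D_{n+(k+1)a}$ in $\cv_n^Q$.

Now let $\bq\in Z$. Then $\mathcal{L}_{\bq}g=0$ for every polynomial $g$. By Lemma \ref{lem:parts}, for every $|\alpha|=a$,
\[
0=\int_{\Sd}\x^\alpha\,\mathcal{L}_{\bq}g=(-1)^a\,\alpha!\int_{\Sd}q_\alpha\cdot(g\circ p)~.
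\]
So every coordinate of $\bq$ lies in $W$, that is, $Z\subset W^Q$. Since $W^Q$ has codimension $Q\cdot\dim\Pi_n\cf_p$, this proves \eqref{eq:dim1}.

For \eqref{eq:dim2}, take $a=\big\lfloor\frac{cn}{(k+1)d}\big\rfloor$. By \eqref{eq:dims}, $D_{n+(k+1)a}\le(1+c/d)^{d-1}D_n\le e^cD_n$. Moreover,
\[
\frac{\binom{a+d-1}{d-1}}{\binom{a+s}{s}}=\prod_{i=s+1}^{d-1}\frac{a+i}{i}\ge\left(\frac{a+1}{d}\right)^c\ge\left(\frac{cn}{(k+1)d^2}\right)^c.
\]
It remains to note that $e(k+1)\le 6k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $G(\x,\x')=\psi(p(\x),\x')$, then the range of $T_G$ is contained in $\cf_p$. If $G(\x,\x')=\psi(\x,p(\x'))$, the same is true of the adjoint of $T_G$. So by Theorem \ref{thm:dim}, for every $i\ge1$,
\begin{equation}\label{eq:netrank}
\rank(\Pi_iT_N\Pi_i)\le r\left(\frac{6kd^2}{ci}\right)^cD_i~.
\end{equation}
The rank of $E_iT_NE_i$ is no larger. The diagonal blocks $E_i(T_F-T_N)E_i$ are orthogonal components of $T_F-T_N$. Using \eqref{eq:spectral}, \eqref{eq:rank} and \eqref{eq:dims}, we obtain
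\begin{align*}
\|F-N\|^2&\ge\sum_{i\ge n}\left\|\frac{\alpha_i}{\sqrt{N_{d,i}}}E_i-E_iT_NE_i\right\|_{\HS}^2\\
&\ge\sum_{i\ge n}\alpha_i^2\left(1-\frac{\rank(E_iT_NE_i)}{N_{d,i}}\right)\\
&\ge\sum_{i\ge n}\alpha_i^2\left(1-2ri\left(\frac{6kd^2}{ci}\right)^c\right).
\end{align*}
Since $c\ge1$, the last parenthesis is smallest at $i=n$.
\end{proof}

When $s=k=1$, the space $E_i\cf_p$ consists of multiples of one zonal harmonic. For ordinary depth two networks the same computation therefore gives $\|N-F\|^2\ge A_{n,d}(f)^2(1-r/N_{d,n})$.

\subsection{The sine function}

In this subsection $f(t)=\sin(Lt)$, $F(\x,\x')=f(\inner{\x,\x'})$, and $\alpha_i$ are the coefficients of $f$ as in \eqref{eq:spectral}. The density of $\mu_d$, extended by zero, has total variation at most $2\sqrt d$. Integrating by parts,
\begin{equation}\label{eq:sinenorm}
\left|\|f\|^2-\frac12\right|=\frac12\left|\int\cos(2Lt)\,d\mu_d(t)\right|\le\frac{\sqrt d}{2L}~.
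\end{equation}

\begin{lemma}\label{lem:sine}
If $L\ge2\max(n,d)$, then $A_{n,d}(f)^2\ge\frac12-\frac9d-\frac{\sqrt d}{2L}$.
\end{lemma}
\begin{proof}
We have $(\cd+L^2)f=L^2t^2\sin(Lt)-(d-1)Lt\cos(Lt)$. Since $\int t^2d\mu_d=1/d$ and $\int t^4d\mu_d\le3/d^2$,
\[
\|(\cd+L^2)f\|\le\frac{\sqrt3L^2}{d}+\sqrt dL\le\frac{3L^2}{2\sqrt d}~.
\]
By Proposition \ref{prop:harmonic}, the $i$-th coefficient of $(\cd+L^2)f$ is $(L^2-i(i+d-2))\alpha_i$. For $i<n$ the factor multiplying $\alpha_i$ is at least $L^2/2$. Hence $\sum_{i<n}\alpha_i^2\le9/d$, and the lemma follows from \eqref{eq:sinenorm}.
\end{proof}

Theorem \ref{thm:main} loses a factor of $n$ because it treats each degree separately. For Theorem \ref{thm:sharp} we use all the degrees together, with the help of a classical estimate.

\begin{lemma}[H\"ormander \cite{hormander}]\label{lem:hormander}
Let $b\in C_c^\infty(\reals^m\times\reals^m)$, and let $\varphi$ be a smooth real function with $\det(\partial^2\varphi/\partial y_i\partial y'_j)\ne0$ on the support of $b$. Then the operator on $L^2(\reals^m)$ with kernel $b(\y,\y')e^{iL\varphi(\y,\y')}$ has norm $O(L^{-m/2})$ as $L\to\infty$.
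\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound follows from Theorem \ref{thm:upper}. For the lower bound, let $N$ be an $(s,k)$-network of width $r$ with $\|N-F\|\le\epsilon$, and define $\delta>0$ by $\epsilon+5\delta=1/\sqrt2$. By \eqref{eq:sinenorm}, $\|F\|\ge\epsilon+4\delta$ for large $L$. In particular, $r\ge1$.

By Proposition \ref{prop:harmonic}, $\sum_ii(i+d-2)\alpha_i^2=\int(1-t^2)f'^2\,d\mu_d\le L^2$. So for $n=\lceil L/\delta\rceil$ we have $\sum_{i>n}\alpha_i^2\le\delta^2$, and $R=\Pi_nT_N\Pi_n$ satisfies $\|T_F-R\|_{\HS}\le\epsilon+\delta$.

Fix a smooth function $\chi$, independent of $L$, that vanishes near $0$ and has $\|1-\chi\|_{L^2(\mu_d)}\le\delta$. Let $G(\x,\x')=\chi(\inner{\x,\x'})F(\x,\x')$. Then
\[
\|T_G-R\|_{\HS}\le\epsilon+2\delta\qquad\text{and}\qquad\|T_G\|_{\HS}\ge\epsilon+3\delta~.
\]
The mixed Hessian of $\inner{\x,\x'}$ on $\Sd\times\Sd$ is the Euclidean inner product restricted to $\x^\perp\times\x'^\perp$. It is degenerate only when $\inner{\x,\x'}=0$. Lemma \ref{lem:hormander}, applied in finitely many charts to the phases $\pm\inner{\x,\x'}$, gives $\|T_G\|_{\op}^2=O(L^{-(d-1)})$. By \eqref{eq:rank}, $\rank R\ge\delta^2/\|T_G\|^2_{\op}=\Omega(L^{d-1})$. By \eqref{eq:netrank}, $\rank R=O\big(r(k/L)^cL^{d-1}\big)$. Hence $r=\Omega((L/k)^c)$, which together with $r\ge1$ gives the claim.
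\end{proof}

\subsection{Approximating Lipschitz functions}

We now prove Theorem \ref{thm:upper}. The plan is to stretch most of the sphere by a factor proportional to $k$ and pack it into a long tube of constant thickness. A neuron may depend arbitrarily on the coordinate along the tube, so only the directions across it have a cost.

\begin{lemma}\label{lem:tube}
Let $0<\eta\le\frac1{9d^2}$ and $k\ge32d/\eta^2$. There are a polynomial map $\Phi:\Sd\to\reals\times[-3,3]^{d-2}$ of degree at most $k$ and a set $X\subset\Sd$ of measure at least $1-9d^2\eta$ such that
\[
\|\Phi(\x)-\Phi(\z)\|_\infty\ge\frac{k\eta^3}{128d^2}\,|\x-\z|\qquad\text{for all }\x,\z\in X~.
\]
\end{lemma}
\begin{proof}
Let $M$ be the largest power of two with $16dM/\eta^2\le k$. Then $M\ge2$ and $M\ge k\eta^2/(32d)$. Put $A=4d+2$.

\emph{A polynomial step function.} Let $\ell$ be the least odd integer with $\ell\ge2M/\eta^2$, and let $\omega=\ell/M$. With $T_\ell$ denoting the Chebyshev polynomial, let $H$ be the polynomial with $H(-M)=0$ and $H(M)=1$ whose derivative is proportional to $(T_\ell(v/M)/v)^{A+2}$. It is nondecreasing, and its degree is at most $(A+2)\ell\le12(d+1)M/\eta^2\le k$.

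For $|v|\le M$ we have $|T_\ell(v/M)|=|\sin(\ell\arcsin(v/M))|$. This is at most $1$, and it is at least $\omega|v|/2$ when $|v|\le1/\omega$. So the normalizing integral is at least $(\omega/2)^{A+1}$, and $0\le H'(v)\le\eta^{2A+2}|v|^{-A-2}$. Integrating the tails as well, we get
\begin{equation}\label{eq:step}
\max\Big(\big|H(v)-1[v\ge0]\big|,\ H'(v)\Big)\le\eta^A\left(\frac{\eta}{|v|}\right)^A\qquad\text{for }\eta\le|v|\le M~.
\end{equation}

\emph{Digits.} For $u\in[0,M)$, write $\lfloor u\rfloor=\sum_jb_j(u)2^j$ in binary, and put
\[
\{u\}=u-\lfloor u\rfloor,\qquad\tau(u)=\sum_jb_j(u)\,3^{dj}~.
\]
Below, $l$ ranges over $1,\ldots,M-1$, and $2^{j(l)}$ is the largest power of two dividing $l$. The jump $\Delta_l=\tau(l)-\tau(l-1)$ lies in $(0,3^{dj(l)}]$. We have $\{u\}=u-\sum_l1[u\ge l]$ and $\tau(u)=\sum_l\Delta_l1[u\ge l]$. Accordingly, define the polynomials
\[
S(u)=u-\sum_lH(u-l),\qquad\hat\tau(u)=\sum_l\Delta_lH(u-l)~.
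\]
For every $u$,
\begin{equation}\label{eq:sum}
\sum_{l:\ |u-l|\ge\eta}\left(\frac{\eta}{|u-l|}\right)^2\le2\sum_{i\ge0}\left(\frac{\eta}{\eta+i}\right)^2\le3~.
\end{equation}
At most one $l$ has $|u-l|<\eta$, so \eqref{eq:step} and \eqref{eq:sum} give $|S|\le3$ on all of $[0,M]$.

Call $u\in(0,M)$ \emph{good} if $|u-l|\ge\eta2^{j(l)/2}$ for every $l$. The remaining points have total length at most $\sum_j\frac{M}{2^{j+1}}\cdot2\eta2^{j/2}\le3.5M\eta$. The good points between two consecutive integers form an interval. For good $u$ we have $3^{dj(l)}(\eta/|u-l|)^{4d}\le1$ for every $l$. So by \eqref{eq:step} and \eqref{eq:sum},
\begin{equation}\label{eq:good}
|S(u)-\{u\}|,\quad|S'(u)-1|,\quad|\hat\tau(u)-\tau(u)|,\quad|\hat\tau'(u)|\quad\le\quad3\eta^A~.
\end{equation}

\emph{The map.} For $\x\in\Sd$ put $u_i=M(x_i+1)/2$, and define
\[
\Phi_1(\x)=S(u_1)+8\sum_{i=1}^d3^{i-1}\hat\tau(u_i),\qquad\Phi_i(\x)=S(u_i)\quad(2\le i\le d-1)~.
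\]
Let $X$ be the set of $\x$ for which all the $u_i$ are good and $|x_d|\ge\eta$. Its complement has measure at most $(7d+2)\sqrt d\,\eta\le9d^2\eta$. The coefficients in $\Phi_1$ sum to at most $4\cdot3^d$, and $4\cdot3^d\cdot3\eta^A\le\eta^2$. Thus on $X$, the errors \eqref{eq:good} add up to at most $\eta^2$ in the value of each $\Phi_i$, and to at most $\eta^2$ in the $\ell_1$ norm of its gradient w.r.t.\ $\bu$.

Let $\x,\z\in X$ have rescaled coordinates $\bu,\bu'$. We claim that
\begin{equation}\label{eq:expand}
\|\Phi(\x)-\Phi(\z)\|_\infty\ge\frac{\eta}{2\sqrt d}\,\|\bu-\bu'\|_\infty~.
\end{equation}
This implies the lemma, since $\|\bu-\bu'\|_\infty\ge\frac{M}{2\sqrt d}|\x-\z|$.

Suppose first that $\lfloor u_i\rfloor\ne\lfloor u'_i\rfloor$ for some $i$. Let $j$ be the largest index for which $b_j(u_i)\ne b_j(u'_i)$ for some $i$. Then $\|\bu-\bu'\|_\infty\le2^{j+1}$. The integers $\sum_i3^{i-1}\tau(u_i)$ and $\sum_i3^{i-1}\tau(u'_i)$ have only the digits $0$ and $1$ in base three, and they differ in a position that is at least $dj$. So they differ by at least $3^{dj}/2$, and
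\[
|\Phi_1(\x)-\Phi_1(\z)|\ge4\cdot3^{dj}-1-2\eta^2\ge2^{j+1}\ge\|\bu-\bu'\|_\infty~.
\]

Suppose now that $\lfloor u_i\rfloor=\lfloor u'_i\rfloor$ for all $i$. Then all points between $u_i$ and $u'_i$ are good. By the mean value theorem, for $i\le d-1$,
\[
\big|\Phi_i(\x)-\Phi_i(\z)-(u_i-u'_i)\big|\le\eta^2\|\bu-\bu'\|_\infty~.
\]
Since $M/2$ is an integer, $x_d$ and $z_d$ have the same sign. Therefore
\[
2\eta|x_d-z_d|\le|x_d^2-z_d^2|=\Big|\sum_{i<d}(x_i^2-z_i^2)\Big|\le2\sqrt d\,\max_{i<d}|x_i-z_i|~,
\]
and so $\max_{i<d}|u_i-u'_i|\ge\frac{\eta}{\sqrt d}\|\bu-\bu'\|_\infty$. As $\eta^2\le\frac{\eta}{2\sqrt d}$, this proves \eqref{eq:expand}.
\end{proof}

The next lemma uses the standard device of differentiating a neuron w.r.t.\ its weights \cite{leshno}.

\begin{lemma}\label{lem:diff}
Let $\phi:\reals^d\to\reals^s$ and $\xi:\reals^d\to\reals^b$ be polynomial maps of degree at most $k$. Let $\Gamma=\prod_{i=1}^b\{0,\ldots,m_i\}$, and let $g_\gamma:\reals^s\times\Sd\to\reals$ be continuous for each $\gamma\in\Gamma$. Then $\sum_{\gamma\in\Gamma}g_\gamma(\phi(\x),\x')\,\xi(\x)^\gamma$ is a uniform limit on $\Sd\times\Sd$ of $(s,k)$-networks of width $|\Gamma|$.
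\end{lemma}
\begin{proof}
Obtain $\tilde g_\gamma$ by integrating $g_\gamma$ from $0$ in its first variable, $|\gamma|$ times. For $\bw\in\reals^b$ let $p_{\bw}=(\phi_1+\inner{\bw,\xi},\phi_2,\ldots,\phi_s)$. Then
\[
\partial_{\bw}^\gamma\,\tilde g_\gamma(p_{\bw}(\x),\x')=g_\gamma(p_{\bw}(\x),\x')\,\xi(\x)^\gamma~.
\]
The right side is jointly continuous in $(\bw,\x,\x')$. So the forward difference quotient of order $\gamma$ and step $h$ at $\bw=0$ converges uniformly to $g_\gamma(\phi(\x),\x')\xi(\x)^\gamma$ as $h\to0$. All these quotients use only points $\bw\in h\Gamma$. Sum them over $\gamma$, and collect the terms with the same $\bw$ into one neuron with feature map $p_{\bw}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use Jackson's theorem (e.g.\ \cite{devore}, chapter 7). For every $m\ge0$ there is a linear operator $J_m$ of norm one from $C[-3,3]$ to the polynomials of degree at most $m$, such that $\|g-J_mg\|_\infty\le C_0\mathrm{Lip}(g)/(m+1)$ for a universal $C_0$. Set
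\[
\eta=\frac{\epsilon^2}{144d^2},\qquad m+1=\left\lceil\frac{\Lambda L}{k}\right\rceil.
\]

Suppose that $k\ge32d/\eta^2$. Take $\Phi$ and $X$ from Lemma \ref{lem:tube}, let $L'=128d^2L/(k\eta^3)$, and define for $\y\in\reals^{d-1}$
\[
G(\y,\x')=\min\Big\{1,\ \inf_{\z\in X}\big(f(\inner{\z,\x'})+L'\|\y-\Phi(\z)\|_\infty\big)\Big\}~.
\]
This function is continuous, takes values in $[-1,1]$, and is $L'$-Lipschitz in each $y_i$. By Lemma \ref{lem:tube}, $G(\Phi(\x),\x')=f(\inner{\x,\x'})$ whenever $\x\in X$. The complement of $X$ has measure at most $\epsilon^2/16$, so these two functions are within $\epsilon/2$ of each other in $L^2$.

Apply $J_m$ to $G$ in each of the $c$ variables $y_{s+1},\ldots,y_{d-1}$. As long as these variables lie in $[-3,3]$, this changes $G$ by at most $C_0cL'/(m+1)$, which is at most $\epsilon/4$ if $C$ is large enough. After substituting $\y=\Phi(\x)$, the result has the form required by Lemma \ref{lem:diff}, with $\phi=(\Phi_1,\ldots,\Phi_s)$, $\xi=(\Phi_{s+1},\ldots,\Phi_{d-1})$ and $\Gamma=\{0,\ldots,m\}^c$. So it is within $\epsilon/4$ of an $(s,k)$-network of width $(m+1)^c$.

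Suppose instead that $k<32d/\eta^2$. If $C$ is large enough, then $m+1\ge2C_0L/\epsilon$, so some polynomial $q$ of degree at most $m$ is within $\epsilon/2$ of $f$ on $[-1,1]$. Using $x_d^2=1-\sum_{i<d}x_i^2$, write $q(\inner{\x,\x'})$ as a polynomial of degree at most $m$ in $\x$ and at most one in $x_d$. Lemma \ref{lem:diff}, with $\phi=(x_1,\ldots,x_s)$, $\xi=(x_{s+1},\ldots,x_d)$ and $\Gamma=\{0,\ldots,m\}^c\times\{0,1\}$, gives a network of width $2(m+1)^c$.

Finally, if $k\ge\Lambda L$ then $m=0$. In the first case the width is one. In the second, $q$ is a constant, which is a single neuron.
\end{proof}

The construction also shows why Theorem \ref{thm:main} is stated for polynomial features. Outside short intervals around its jumps, $\tau$ is computed exactly by $O(M)$ ReLU units. With $M=O(\sqrt dL/\epsilon)$, the feature $\sum_i3^{i-1}\tau(u_i)$ determines $\x$ up to distance $\epsilon/L$. So once $\psi$ is arbitrary, a single feature computed by a small ReLU encoder is already enough.

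\begin{thebibliography}{99}

\bibitem{amsel} N.~Amsel, G.~Yehudai and J.~Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

\bibitem{atkinson} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{bgo} C.~Bortolotto, F.~Ganacim and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

\bibitem{brieskorn} E.~Brieskorn. Die Monodromie der isolierten Singularit\"aten von Hyperfl\"achen. \emph{Manuscripta Math.} 2, 1970.

\bibitem{bruna} J.~Bruna. The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347, 2026.

\bibitem{daniely} A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

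\bibitem{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem{geuchen} P.~Geuchen, P.~Salanevich, O.~Schavemaker and F.~Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.

\bibitem{hormander} L.~H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.} 11, 1973.

\bibitem{kayal} N.~Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081, 2012.

\bibitem{kolmogorov} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.

\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.

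\bibitem{lipshitz} L.~Lipshitz. The diagonal of a $D$-finite power series is $D$-finite. \emph{J. Algebra} 113, 1988.

\bibitem{maiorov} V.~E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory} 99, 1999.

\bibitem{martens} J.~Martens, A.~Chattopadhyay, T.~Pitassi and R.~Zemel. On the representational efficiency of restricted Boltzmann machines. In \emph{NIPS}, 2013.

\bibitem{rendle} S.~Rendle, W.~Krichene, L.~Zhang and J.~Anderson. Neural collaborative filtering vs.\ matrix factorization revisited. In \emph{RecSys}, 2020.

\bibitem{safran} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem{srv} I.~Safran, D.~Reichman and P.~Valiant. Depth separations in neural networks: separating the dimension from the accuracy. In \emph{COLT}, 2025.

\bibitem{schmidt} J.~Schmidt-Hieber. The Kolmogorov--Arnold representation theorem revisited. \emph{Neural Networks} 137, 2021.

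\bibitem{vitushkin} A.~G. Vitushkin and G.~M. Khenkin. Linear superpositions of functions. \emph{Russian Math. Surveys} 22, 1967.

\bibitem{zhu} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

\end{thebibliography}
\end{document}
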